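\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Invisible structure factors]{Invisible Structure Factors and the Cost of
Randomized Spectral Inference}
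\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bj\"orklund's test for hyperuniformity evaluates the periodogram of a point
pattern in $B_R\subset\bR^d$ at $m$ random frequencies, and relies on a Fourier
central limit theorem. We determine how large $m$ must be without that
assumption. Given any $m(R)=o(R^d)$, we construct a point process that is mixing
of all orders and has the Poisson correlation functions up to order three, yet
whose periodogram tends to zero in probability, both at each fixed nonzero
frequency and when averaged over $m(R)$ random frequencies. The test has limiting
power zero against it. Sample averages of the centered periodogram are consistent
for all ergodic processes with absolutely continuous Bartlett measure if and only
if $\liminf m(R)/R^d>0$. If in addition the fourth cumulant measure has total
variation $O(R^{2d+\tau})$ on $B_R^4$, where $0\leq\tau<d$, then
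$m(R)/R^\tau\to\infty$ suffices, and the exponent is optimal. The lower bound of
order $R^d$ extends to adaptive procedures that query Fourier coefficients in a
fixed compact set and tolerate a fixed mean-square error.
\end{abstract}

\maketitle

\section{Introduction}

Consider a stationary point process $\eta$ on $\bR^d$, $d\geq1$, of which one
realization is seen in the ball $B_R$. We assume local second moments and an
intensity $\rho>0$, and write $M:=\eta-\rho\lambda_d$, with $\lambda_d$ Lebesgue
measure. Put $\chi_\xi(x):=e^{2\pi i\langle x,\xi\rangle}$ and
$\hat f(\xi):=\int f\overline{\chi_\xi}\,d\lambda_d$. The Bartlett measure
$\sigma$ is determined by $\E|M(f)|^2=\int|\hat f|^2\,d\sigma$ for Schwartz $f$.
Let $\cE$ be the class of such processes that are ergodic and have a structure
factor $S$, meaning that $d\sigma=\rho S\,d\lambda_d$. Denote by $A_r$ the average
of $S$ over $B_r$. The process is hyperuniform exactly when $A_r\to0$ as
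$r\downarrow0$ \cite[Proposition~3.3]{BH24}.

Bj\"orklund \cite{Bjo26b} tests this property by sampling the periodogram at $m$
random frequencies. For a window $h\in C_c^\infty(B_1;\mathbb C)$ with
$\|h\|_2=1$, set
\[
    h_R:=h(\cdot/R),\qquad Z_R(\xi):=R^{-d/2}M(h_R\chi_\xi).
\]
His analysis rests on \emph{condition} (F): for each $n$ and almost every
$(\xi_1,\ldots,\xi_n)$, the variables $Z_R(\xi_j)$ converge jointly in law to
independent circular complex Gaussians with variances $\rho S(\xi_j)$. This holds
when the translation action is essentially free and has completely positive
entropy \cite{Bjo26a,Bjo26b}. The limits are taken in the order $R\to\infty$,
then $m\to\infty$, and joint regimes $m=m(R)$ are not treated. We ask whether
entropy can be traded for mixing, and how many frequencies are needed when (F) is
not available.

\medskip\noindent\textbf{Informal result.}\
A mixing process can have $S\equiv1$ while, at every large scale, its periodogram
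is concentrated on a very slowly growing number of peaks of width $1/R$. Random
sampling misses these peaks. In the worst case one needs on the order of $R^d$
frequencies, and the growth of the fourth cumulant governs the range between this
and $m\to\infty$.

\subsection{Sample sizes and main results}

We first recall the test. Its model is
\begin{equation}\label{eq:model}
    |A_r-s-cr^\alpha|\leq Lr^\beta,\qquad 0<r\leq r_0,
\end{equation}
with known $0<\alpha<\beta$ and $L,r_0>0$, and its null hypothesis is $s=0$. With
$\widehat\rho_R:=\eta(B_R)/\lambda_d(B_R)$, the \emph{centered periodogram} is
\[
    I_R(\xi):=\widehat\rho_R^{\,-1}R^{-d}
    \Bigl|\sum_{x\in\eta}h_R(x)\chi_\xi(x)
      -\widehat\rho_R\int h_R\chi_\xi\,d\lambda_d\Bigr|^2,
\]
read as zero if $\widehat\rho_R=0$. For $a>0$, let $\bar y_a$ and $v_a^2$ be the
sample mean and unbiased sample variance of $I_R$ at $m\geq2$ independent uniform
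points of $B_a$, drawn independently of $\eta$. Given $\kappa>1$ and
$r\leq r_0/\kappa$, put
\[
    \widehat s_r:=\frac{\kappa^\alpha\bar y_r-\bar y_{\kappa r}}{\kappa^\alpha-1},
    \qquad
    \se_r^2:=\frac{\kappa^{2\alpha}v_r^2+v_{\kappa r}^2}{m(\kappa^\alpha-1)^2},
    \qquad
    b_r:=L\,\frac{\kappa^\alpha+\kappa^\beta}{\kappa^\alpha-1}\,r^\beta .
\]
The test rejects with probability
$\pi_{R,m}(r):=\Pp(\widehat s_r>b_r+z_{1-\gamma}\se_r)$, where $z_{1-\gamma}$ is a
standard normal quantile. For $\eta\in\cE$ satisfying (F), \eqref{eq:model} and
$S\in L^2(B_{r_0})$, the main theorem of \cite{Bjo26b} gives level at most
$\gamma$, and power one when $s>2b_r$, in the iterated limit.

The periodogram in \cite{Bjo26b} omits the centering term. By
Lemma~\ref{lem:energy}, this makes no difference to any of our results when
$m=o(R^d)$. For larger $m$, centering removes the peak at the origin, which would
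otherwise be sampled.

From now on $m=m(R)\geq2$ is integer-valued and $R\geq1$. We call $m$
\emph{sufficient} for $\eta$ if, for every $a>0$,
\[
    \bar y_a\longrightarrow A_a\quad\text{and}\quad v_a^2/m\longrightarrow0
    \qquad\text{in probability as }R\to\infty.
\]
In that case $\se_r\to0$, and under \eqref{eq:model} the limit of $\widehat s_r$
is within $b_r$ of $s$. So $\pi_{R,m}(r)\to1$ if $s>2b_r$, while
$\pi_{R,m}(r)\to0$ if $s=0$ and \eqref{eq:model} holds with some constant smaller
than $L$.

At the other extreme, we call $\eta$ \emph{invisible at rate $m$} if, for every
window $h$ and compact $K\subset\bR^d$,
\begin{equation}\label{eq:invisible}
    \sup_{\xi\in K}\E\min\{|Z_R(\xi)|^2,m(R)\}\longrightarrow0
    \qquad(R\to\infty).
\end{equation}
This passes to all smaller rates and to all constant ones. For $\eta\in\cE$ it
forces $\bar y_a\to0$ in probability and $\pi_{R,m}(r)\to0$, for all parameters of
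the test and whatever the value of $s$; see Lemma~\ref{lem:energy}.

Let $\cE_3\subset\cE$ consist of the simple point processes that are mixing of all
orders and whose factorial moment measures of orders one, two and three are
Lebesgue measure. Like the unit Poisson process, they have $S\equiv1$, satisfy
\eqref{eq:model} with $s=1$, and have $\E|Z_R(\xi)|^2=1$ for all $R$ and $\xi$.

\begin{maintheorem}[An invisible structure factor]\label{thm:A}
For every $m(R)=o(R^d)$ there is $\eta\in\cE_3$ that is invisible at rate $m$. In
particular, $Z_R(\xi)\to0$ in probability for every $\xi$, and
$\pi_{R,m}(r)\to0$ for every $r$. For every $\xi\neq0$, the scattering intensity
$\eta(B_R)^{-1}|\sum_{x\in\eta\cap B_R}\chi_\xi(x)|^2$ also tends to zero in
probability.
\end{maintheorem}

\begin{maintheorem}[The threshold for ergodic processes]\label{thm:B}
The following are equivalent:
\begin{enumerate}
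\item $m$ is sufficient for every $\eta\in\cE$;
\item $m$ is sufficient for every $\eta\in\cE_3$;
\item $\liminf_{R\to\infty}m(R)/R^d>0$.
\end{enumerate}
If $\eta\in\cE$ satisfies \textup{(F)}, then every $m(R)\to\infty$ is sufficient
for $\eta$.
\end{maintheorem}

When $\eta$ has local fourth moments, let $C_4$ be its ordinary (not factorial)
fourth cumulant measure on $(\bR^d)^4$, and put
\[
    \Lambda_\eta(R):=R^{-2d}\,|C_4|(B_R^4).
\]

\begin{maintheorem}[The threshold under a cumulant bound]\label{thm:C}
\leavevmode
\begin{enumerate}
\item If $\eta\in\cE$ has local fourth moments and
$m(R)/(1+\Lambda_\eta(R))\to\infty$, then $m$ is sufficient for $\eta$.
\item Let $\psi$ be nondecreasing on $[1,\infty)$, with $\psi(1)=1$ and
$\psi(R)/R^d$ nonincreasing. If $\liminf_{R\to\infty} m(R)/\psi(R)=0$, there is
$\eta\in\cE_3$ with $\Lambda_\eta=O(\psi)$ that is invisible at rate $m$ along a
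sequence $R_k\to\infty$.
\item For each $0<\tau<d$ there is $\eta\in\cE_3$ with
$\Lambda_\eta(R)\leq R^{\tau+o(1)}$ that is invisible at every rate
$m=O(R^{\tau'})$ with $\tau'<\tau$.
\end{enumerate}
\end{maintheorem}

Thus, for consistency with arbitrary $m\to\infty$, condition (F) may be replaced
by $\Lambda_\eta=O(1)$, and no bound tending to infinity will do. Part (1) also
shows that the order three in Theorem~\ref{thm:A} is the largest possible: Poisson
correlations up to order four give $\Lambda_\eta(R)=O(R^{-d})$.

\subsection{The level of the test, and other procedures}

Without (F), the level can fail as completely as the power. Moreover, the
obstruction is not tied to uniform sampling. A \emph{query procedure} selects
$\xi_1,\ldots,\xi_m$ one at a time from a compact set that does not depend on $R$,
receives answers $z_1,\ldots,z_m\in\mathbb C$, and then decides whether the
process is hyperuniform. Each step may use $R$, the earlier answers and an
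independent random seed. For a given pattern and seed, the procedure is
\emph{$\delta$-correct} if it decides correctly for all answers that satisfy
\begin{equation}\label{eq:answers}
    \frac1m\sum_{j=1}^m|z_j-Z_R(\xi_j)|^2\leq\delta^2.
\end{equation}

\begin{maintheorem}[False rejection and adaptive queries]\label{thm:D}
Let $m(R)\to\infty$ and $m(R)=o(R^d)$.
\begin{enumerate}
\item There is a hyperuniform $\eta\in\cE$ with bounded $S$, satisfying
\eqref{eq:model} with $s=0$, $(\alpha,\beta)=(2,6)$, $r_0=1$ and all large $L$,
such that for any $L,\kappa,\gamma$ and all sufficiently small $r$,
\[
    \lim_{R\to\infty}\pi_{R,m(R)}(r)=1
    \qquad\text{and}\qquad
    \lim_{m'\to\infty}\liminf_{R\to\infty}\pi_{R,m'}(r)=1.
\]
\item There are $\eta_0,\eta_1\in\cE$ of intensity one, with structure factors
\[
    S_0(\xi)=1-\prod_{i=1}^d\Bigl(\frac{\sin\pi\xi_i}{\pi\xi_i}\Bigr)^2,
    \qquad S_1\equiv1,
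\]
such that, for every $\delta>0$ and every procedure with $m(R)$ queries,
\[
    \limsup_{R\to\infty}\bigl[\Pp(\delta\text{-correct on }\eta_0)
      +\Pp(\delta\text{-correct on }\eta_1)\bigr]\leq1.
\]
\end{enumerate}
\end{maintheorem}

The probabilities in (2) may be read as outer probabilities. Since $\eta_0$ is
hyperuniform and $\eta_1$ is not, no such procedure improves on tossing a coin.

\medskip\noindent\textbf{Scope.}\
All limits are taken at fixed frequency radii. Except in
Theorem~\ref{thm:C}(3), the examples depend on the function $m$, but none depends
on $R$ or $h$. The hyperuniform examples are ergodic, and we do not claim that
they are mixing. The lower bounds count Fourier evaluations and do not apply to
statistics of the whole pattern. The upper bounds are laws of large numbers. They
give no Gaussian calibration in the boundary case where $\widehat s_r\to b_r$.

\subsection{Relation to existing work}

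The closest counterexample is \cite[Theorem~B]{Bjo26a}, an ergodic random measure
on $\bR$ built from the Rudin--Shapiro sequence. It has a bounded continuous
Bartlett density and violates the Fourier central limit theorem. That paper leaves
open whether a stationary point process can do the same. Theorem~\ref{thm:A} gives
one in every dimension. The mechanism is also different. The normalized
Rudin--Shapiro transforms are bounded, so their second moments pass to the limit.
In our example the entire second moment is lost, and this is what defeats the test.

Klatt, Last and Henze \cite{KLH26} obtain Gaussian Fourier limits from conditions
on cumulants of all orders. Mastrilli \cite{Mas25} estimates $S$ assuming finite
reduced factorial cumulant measures up to order four, which gives
$\Lambda_\eta(R)=O(R^{-d})$. For the weaker conclusion of consistency,
Theorem~\ref{thm:C} locates the boundary a full factor $R^d$ higher.

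Failures of the central limit theorem under limited independence are well known at
frequency zero \cite{Jan88,Bra89,BP09}. Failure at almost every frequency is
harder to arrange. For instance, the absolutely regular example of \cite{Bra89}
has Gaussian limits at almost every frequency, by Peligrad and Wu \cite{PW10}. We
borrow the pairwise independent progressions of Joffe \cite{Jof71} and Janson
\cite{Jan88}, and the idea of imitating Poisson correlations cell by cell from
Baddeley and Silverman \cite{BS84}. Our assembly of grains is in the spirit of
cutting and stacking. The function $S_0$ is the structure factor of the uniformly
randomized lattice \cite{KKT20}.

\section{Randomized periodograms without Gaussian limits}\label{sec:upper}

This section proves the sufficiency statements. Let $U_1,\ldots,U_m$ be the
frequencies drawn from $B_a$. Say that a random array $(z_j)_{j\leq m}$, depending
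on $R$, has \emph{energy} $p\in[0,\infty)$ if
\[
    \frac1m\sum_j|z_j|^2\to p,\qquad \frac1m\max_j|z_j|^2\to0
    \qquad\text{in probability}.
\]
By the triangle inequality, adding an array of energy zero preserves the energy.
We shall also use
\begin{equation}\label{eq:min}
    \min\Bigl\{\frac1m\sum_j|z_j|^2,1\Bigr\}\leq\frac1m\sum_j\min\{|z_j|^2,m\}.
\end{equation}

\begin{lemma}[From coefficients to the test]\label{lem:energy}
Let $\eta\in\cE$. If $(Z_R(U_j))_j$ has energy $p$, then $\bar y_a\to p/\rho$ and
$v_a^2/m\to0$ in probability. If $m=o(R^d)$, the same holds for the uncentered
periodogram. If $\eta$ is invisible at rate $m$, then $p=0$ and
$\pi_{R,m}(r)\to0$. These statements also hold along any sequence $R_k\to\infty$.
\end{lemma}

\begin{proof}
The function $H_R(\xi):=R^{d/2}\hat h(-R\xi)$ has $L^2$ norm one, and
\[
    \widehat\rho_RI_R=|Z_R+(\rho-\widehat\rho_R)H_R|^2.
\]
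Ergodicity gives $\widehat\rho_R\to\rho$ in probability, and
$m^{-1}\sum_j|H_R(U_j)|^2$ has mean at most $1/\lambda_d(B_a)$. So the added term
has energy zero. The first claim follows, because
$v_a^2/m\leq2\bar y_a\max_jI_R(U_j)/m$.

Without centering, the added term is $\rho H_R$. It has energy zero by
\eqref{eq:min}, since
\[
    \E\min\{|H_R(U_1)|^2,m\}
    \leq\frac1{\lambda_d(B_a)}\int\min\{|\hat h|^2,mR^{-d}\}\,d\lambda_d\to0.
\]
Finally, \eqref{eq:invisible} and \eqref{eq:min} give $p=0$. Then $\widehat s_r$
and $\se_r$ tend to zero in probability, whereas $b_r>0$.
\end{proof}

The next lemma combines versions of two familiar facts: convergence to the
diffraction measure \cite{Hof95} and the uniform Wiener--Wintner theorem
\cite{Bou90}. We prove it in the form required here.

\begin{lemma}[Mass and height of the periodogram]\label{lem:ergodic}
Let $\eta\in\cE$ and $d\nu_R:=|Z_R|^2d\lambda_d$. For every ball $B$,
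\[
    \nu_R(B)\to\sigma(B)\qquad\text{and}\qquad R^{-d}\sup_B|Z_R|^2\to0
    \qquad\text{in }L^1(\Pp).
\]
\end{lemma}

\begin{proof}
The measure $\sigma$ is translation bounded \cite[Proposition~2.1]{Bjo26a}, and
\begin{equation}\label{eq:eR}
    e_R(\xi):=\E|Z_R(\xi)|^2=R^d\int|\hat h(R(\xi'-\xi))|^2\,d\sigma(\xi')
\end{equation}
is its convolution with a probability density. Hence
\begin{equation}\label{eq:tempered}
    \sup_R\E\int(1+|\xi|)^{-d-1}\,d\nu_R(\xi)<\infty.
\end{equation}
For $f\in C_c^\infty(\bR^d)$, Plancherel's theorem gives
\[
    \nu_R(|\hat f|^2)=R^{-d}\int|M(h_Rf(\cdot-t))|^2\,dt.
\]
The difference between $M(h_Rf(\cdot-t))$ and $h_R(t)M(f(\cdot-t))$ is
$O(R^{-1})$ in $L^2(\Pp)$, uniformly in $t$, and vanishes for $t$ outside a set of
volume $O(R^d)$. The probability densities $R^{-d}|h_R|^2$ are asymptotically
translation invariant, so the mean ergodic theorem yields
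\[
    \nu_R(|\hat f|^2)\to\E|M(f)|^2=\sigma(|\hat f|^2)\qquad\text{in }L^1(\Pp).
\]
By density and \eqref{eq:tempered}, this extends to Schwartz $f$. Approximate
$\ind_B$ from above and below by squares of functions in $C_c^\infty$. Since
$\sigma(\partial B)=0$, the first limit follows.

Now take $f\in C_c^\infty$ equal to one on $B_1$. Then
$Z_R(\xi)=R^d\int\hat f(R(\xi'-\xi))Z_R(\xi')\,d\xi'$, and Cauchy--Schwarz gives
\[
    R^{-d}|Z_R(\xi)|^2\leq\|\hat f\|_1\int|\hat f(R(\xi'-\xi))|\,d\nu_R(\xi').
\]
Cover $B$ by finitely many balls $B(x_i,\delta)$ with $x_i\in B$. For $\xi\in B$,
the last integral is at most
\[
    \|\hat f\|_\infty\max_i\nu_R(B(x_i,2\delta))
    +C_{f,B,\delta}R^{-d-1}\int(1+|\xi'|)^{-d-1}\,d\nu_R(\xi').
\]
This bound converges in $L^1$ to $\|\hat f\|_\infty\max_i\sigma(B(x_i,2\delta))$,
which tends to zero with $\delta$ by absolute continuity.
\end{proof}

\begin{proposition}[Sufficient sample sizes]\label{prop:upper}
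Let $\eta\in\cE$. Under each of the following assumptions, $(Z_R(U_j))_j$ has
energy $\rho A_a$ for every $a>0$, and so $m$ is sufficient:
\begin{enumerate}
\item $\liminf m(R)/R^d>0$;
\item \textup{(F)} holds and $m\to\infty$;
\item $\sup_{R,\xi}\E|Z_R(\xi)|^4<\infty$ and $m\to\infty$;
\item $\eta$ has local fourth moments and $m/(1+\Lambda_\eta)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $\eta$, the variables $Y_j:=|Z_R(U_j)|^2$ are i.i.d. Their conditional mean
$\mu_R$ tends to $\rho A_a$ in $L^1$ by Lemma~\ref{lem:ergodic}. It is enough to
show that, for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
    t_R:=\E[Y_1\ind\{Y_1>\varepsilon m\}\mid\eta]\to0\qquad\text{in probability}.
\end{equation}
Indeed, $\Pp(\max_jY_j>\varepsilon m\mid\eta)\leq t_R/\varepsilon$. The average of
the variables $Y_j\ind\{Y_j\leq\varepsilon m\}$ has conditional mean $\mu_R-t_R$
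and conditional variance at most $\varepsilon\mu_R$. Chebyshev's inequality gives
the asserted energy on letting $R\to\infty$ and then $\varepsilon\downarrow0$.

In case (1), Lemma~\ref{lem:ergodic} gives $\Pp(t_R=0)\to1$. In case (2), $Y_1$
converges in law to a variable with mean $\rho A_a=\lim\E Y_1$. It is therefore
uniformly integrable along every sequence $R\to\infty$, and $\E t_R\to0$. In case
(3), $\E t_R=O(1/m)$. In case (4), the moment--cumulant formula gives
$\E|Z_R(\xi)|^4\leq3e_R(\xi)^2+\|h\|_\infty^4\Lambda_\eta(R)$, so
\[
    \E t_R\leq\frac1{\lambda_d(B_a)}\int_{B_a}
      e_R\min\Bigl\{1,\frac{3e_R}{\varepsilon m}\Bigr\}\,d\lambda_d
      +\frac{\|h\|_\infty^4\Lambda_\eta(R)}{\varepsilon m}.
\]
By \eqref{eq:eR}, $e_R\to\rho S$ in $L^1(B_a)$. Both terms tend to zero, which
proves \eqref{eq:tail}.
\end{proof}

\section{Random polycrystals}\label{sec:construction}

We first build an almost periodic, nonergodic process with the required
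correlations. We then place independent copies of it in the grains of a random
partition. This creates mixing and leaves the correlations up to order three
unchanged. Throughout, $Q:=[0,1)^d$, and in this section constants $C$ depend only
on $d$.

\subsection{A crystal with Poisson correlations up to order three}

Let $\bT:=\bR/\bZ$ and $\bG:=\bT^{\{(i,l):1\leq l\leq i<\infty\}}$. Take
independent Haar elements $a_0,\ldots,a_d$ of this compact connected group, and
put
\[
    \theta_n:=a_0+n_1a_1+\cdots+n_da_d,\qquad n\in\bZ^d.
\]
This field is stationary, and its entries are pairwise independent with Haar law.
Let $\sq:\bT\to\{\pm1\}$ equal $1$ exactly on $[0,1/2)$. Define
$\mathsf b:\bG\to\{\pm1\}^{\mathbb N}$ and $X_n$ by
\[
    \mathsf b(\theta)_i:=\prod_{l=1}^i\sq(\theta^{i,l}),\qquad
    X_n:=\mathsf b(\theta_n),
\]
where $\theta^{i,l}$ are the coordinates of $\theta$. Each $X_n$ is a sequence of
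independent fair signs. Choose a Borel map $\Phi$ from sign sequences to finite
subsets of $Q$ such that $\Phi(X_0)$ is a unit Poisson process on $Q$. The
\emph{crystal} with shift $u\in Q$ is
\[
    \zeta_u:=\bigcup_{n\in\bZ^d}\bigl(u+n+\Phi(X_n)\bigr),
\]
and the sets $u+n+Q$ are its \emph{cells}. An independent uniform shift makes it
stationary.

\begin{lemma}[Moments of the crystal]\label{lem:crystal}
For each fixed $u$, the moment measures of $\zeta_u$ of order at most three are
those of the unit Poisson process. Let $D_u$ be the difference of the two fourth
moment measures. If a Borel set $V$ meets at most $N$ cells, then
$|D_u|(V^4)\leq CN^3$.
\end{lemma}

\begin{proof}
Consider the signs $\epsilon_n:=\sq(\theta_n^{1,1})$. They are pairwise
independent, and adding $1/2$ to $a_0^{1,1}$ reverses all of them. So products of
one, two or three distinct signs have mean zero, and any three of the signs are
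independent. Different coordinates of $\bG$ give independent fields. Hence any
three of the $X_n$ are independent. This proves the first claim and shows that
$D_u$ is carried by products of four distinct cells.

For distinct sites $\mathbf n=(n^1,\ldots,n^4)$, put
$\omega(\mathbf n):=\E\,\epsilon_{n^1}\epsilon_{n^2}\epsilon_{n^3}\epsilon_{n^4}$.
The function $\sq$ has mean zero, and its $j$th Fourier coefficient is at most
$1/|j|$ in modulus. Approximating it by Fej\'er means gives
\[
    |\omega(\mathbf n)|\leq
    \sum_{\substack{j\in(\bZ\setminus\{0\})^4\\ j_1+\cdots+j_4=0}}
    \frac{\ind\{j_1n^1+\cdots+j_4n^4=0\}}{|j_1j_2j_3j_4|}.
\]
Given $j$ and $n^1,n^2,n^3$, at most one $n^4$ contributes. The sum without the
indicator is finite by Young's inequality, since $(1/|j|)_{j\neq0}\in\ell^{4/3}$.
Therefore
\begin{equation}\label{eq:omega}
    \sum_{n^4}|\omega(\mathbf n)|\leq C.
\end{equation}

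The $i$th signs of $X_{n^1},\ldots,X_{n^4}$ have joint density
$1+\omega^ix_1x_2x_3x_4$ with respect to four fair signs, and different $i$ are
independent. Suppose $|\omega|\leq1/2$. Then the density of
$(X_{n^1},\ldots,X_{n^4})$ with respect to the product law differs from one by at
most $e^{2|\omega|}-1\leq4|\omega|$. Cell counts have mean one, so $|D_u|$ gives
mass at most $4|\omega|$ to the product of the four cells. If $|\omega|>1/2$,
H\"older's inequality bounds this mass by $15+1\leq32|\omega|$, because a
Poisson variable of mean one has fourth moment $15$. Sum over the cells meeting
$V$ and use \eqref{eq:omega}.
\end{proof}

\subsection{The grains}

Fix integers $N_k\geq2$ and lengths $\ell_k$, $k\geq1$, with
\begin{equation}\label{eq:scales}
    \ell_1\geq1,\qquad \ell_{k+1}\geq P_k:=N_k\ell_k .
\end{equation}
Put $\Pi_k:=N_1\cdots N_k$ and $P_0=\Pi_0=1$. A \emph{checkerboard of level $k$}
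is the random coloring
\[
    \Gamma(x):=\lfloor o+vx/\ell_k\rfloor\bmod N_k\ \in(\bZ/N_k\bZ)^d.
\]
Here $o$ and $v$ are independent and uniform on $Q$ and $[1,2]$, and the floor is
taken in each coordinate. We have $\Gamma(0)=0$, and $\Gamma(\cdot+t)-\Gamma(t)$
has the same law as $\Gamma$. On a given cube of side $T$, the coloring is
nonconstant with probability at most $2dT/\ell_k$. All our cubes are parallel to
the axes.

Let $\cW$ be the countable set of finitely supported words $w=(w_k)_{k\geq1}$ with
$w_k\in(\bZ/N_k\bZ)^d$. Write $w_{>k}$ for the tail of $w$ after position $k$, and
let $\cW_k:=\{w:w_{>k}=0\}$. This set has $\Pi_k^d$ elements. For every $k$ and
every such tail $z$, take an independent checkerboard $\Gamma_{k,z}$ of level $k$.
The \emph{label} $w(x)\in\cW$ is defined by
\[
    w_k(x)=\Gamma_{k,w_{>k}(x)}(x)\qquad\text{for all }k\geq1.
\]
By Borel--Cantelli, almost surely $\Gamma_{k,0}$ vanishes on any given bounded set
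for all large $k$. A solution is then obtained by reading off letters from high
levels to low ones. It is unique, since two solutions cannot have a last position
of disagreement.

The \emph{grains} are the sets $G_w:=\{x:w(x)=w\}$. They need not be connected,
and only finitely many meet a bounded set. For $k\geq0$, let $\cP_k$ be the
partition of $\bR^d$ according to $w_{>k}(x)$, with its labels forgotten.

\begin{lemma}[Geometry of the grains]\label{lem:grains}
For every $k\geq0$, the law of $\cP_k$ is translation invariant. Moreover:
\begin{enumerate}
\item a given cube of side $T$ meets more than one class of $\cP_k$ with
probability at most $4dT/\ell_{k+1}$;
\item the probability that $x$ and $x'$ lie in the same class of $\cP_k$ tends to
zero as $|x-x'|\to\infty$;
\item the expected number of grains meeting a unit cube is at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cP^{(j)}$ be the grain partition obtained when all checkerboards above level
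$j$ are replaced by zero. It arises by placing independent copies of $\cP^{(j-1)}$
in the color classes of an independent checkerboard. By induction its law is
translation invariant. On bounded sets $\cP^{(j)}$ eventually equals $\cP_0$, so
$\cP_0$ is invariant in law. So is $\cP_k$, which is the same construction with
the first $k$ levels deleted.

For (1), we may assume that the cube contains the origin. It lies in one class if
every $\Gamma_{j,0}$ with $j>k$ is constant on it, and
$\sum_{j>k}2dT/\ell_j\leq4dT/\ell_{k+1}$.

The probability in (2) equals $\prod_{j>k}\Pp(\Gamma_{j,0}(x-x')=0)$. Consider the
largest coordinate of $x-x'$ in modulus. Since $v$ is uniform, each factor has
upper limit at most $1/N_j\leq1/2$. This proves (2).

A unit cube meets on average at most $(1+2/\ell_j)^d$ colors of a checkerboard of
level $j$. By the recursive description, it meets on average at most
$\prod_{i\leq j}(1+2/\ell_i)^d\leq e^{4d}$ classes of $\cP^{(j)}$. Fatou's lemma
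gives (3).
\end{proof}

\subsection{The polycrystal}

For $w\in\cW$, take independent copies $(\theta^w_n)_n$ of the field and
independent uniform shifts $u_w\in Q$, all independent of the checkerboards. Let
$\zeta^w$ be the resulting crystals. The \emph{polycrystal} is
\[
    \eta:=\bigcup_{w\in\cW}(\zeta^w\cap G_w).
\]

\begin{proposition}[Mixing and cumulants]\label{prop:poly}
The polycrystal belongs to $\cE_3$ and has local fourth moments. If $k\geq0$ and
$P_k\leq2R\leq P_{k+1}$, then
\begin{equation}\label{eq:Lambda}
    \Lambda_\eta(R)\leq C+C\Bigl(\frac{16^k\min\{R,\ell_{k+1}\}}{\Pi_k^2}\Bigr)^d.
\end{equation}
\end{proposition}

\begin{proof}
The crystals are simple, stationary and i.i.d., and $\cP_0$ is independent of them
and invariant in law. Thus $\eta$ is simple and stationary. The same holds for the
process $\eta^{(k)}$ built from $\cP^{(k)}$.

\emph{Mixing.} Fix a cube $V$ of side $T$ containing the origin. Let
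$t_1,\ldots,t_p$ be translations whose mutual distances tend to infinity. Given
the checkerboards above level $k$, the process $\eta$ consists of independent
copies of $\eta^{(k)}$, one for each class of $\cP_k$. By Lemma~\ref{lem:grains},
outside an event of probability $4pdT/\ell_{k+1}+o(1)$, each $t_i+V$ lies in a
single class and these $p$ classes are distinct. In that case the patterns
$(\eta-t_i)\cap V$ are conditionally independent, each with the law of
$\eta^{(k)}\cap V$. This law is within $4dT/\ell_{k+1}$ of that of $\eta\cap V$ in
total variation. Since $k$ is arbitrary, the joint law of the $p$ patterns
converges in total variation to the product law. Events determined by bounded sets
approximate all events, so $\eta$ is mixing of all orders.

\emph{Moments.} Condition on the checkerboards and the shifts. The restrictions of
$\eta$ to different grains are then independent, as are those of a Poisson
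process. By Lemma~\ref{lem:crystal}, the two processes have the same moment
measures up to order three, and their fourth moment measures differ by
$\sum_wD_{u_w}|_{G_w^4}$. Averaging shows that $\eta\in\cE_3$. Because the lower
moments agree, the fourth cumulant measures differ by the mean of this sum. The
Poisson cumulant is Lebesgue measure on the diagonal, so
\begin{equation}\label{eq:C4}
    |C_4|(B_R^4)\leq CR^d+C\,\E\sum_wn_w^3,
\end{equation}
where $n_w$ counts the cells of $\zeta^w$ that meet $G_w\cap B_R$. Replacing $u_w$
by $u_0$ does not change $\E n_w$. Hence Lemma~\ref{lem:grains}(3) gives
$\E\sum_wn_w\leq CR^d$.

It remains to bound each $n_w$. A grain is a product of $d$ subsets of $\bR$, each
of the form $\bigcap_jF_j$. Here $F_j$ consists of an interval of length at most
$\ell_j$, repeated with period at least $P_j/2$. We claim that, in any interval of
length $T\geq P_k$, the set $F_1\cap\cdots\cap F_k$ meets at most
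$3\cdot4^kT/\Pi_k$ intervals of a unit grid. For $k=0$ this follows from
$T+2\leq3T$. For $k\geq1$, the interval meets at most $2T/P_k+2\leq4T/P_k$
components of $F_k$. Each lies in an interval of length $\ell_k\geq P_{k-1}$, and
the induction hypothesis gives the claim.

Apply the claim at level $k$ with $T=2R$, and at level $k+1$ with $T=P_{k+1}$.
This yields
\[
    n_w\leq C\bigl(4^k\min\{R,\ell_{k+1}\}/\Pi_k\bigr)^d.
\]
Using this for two of the three factors $n_w$ in \eqref{eq:C4} proves
\eqref{eq:Lambda}.
\end{proof}

\section{Invisibility}\label{sec:invisibility}

\subsection{A criterion on the scales}

We shall assume that there is $k=k(R)\to\infty$ with
\begin{equation}\label{eq:criterion}
    \frac{R}{\ell_{k+1}}\longrightarrow0,\qquad
    \frac{m(R)}{R^d}\,\Pi_k^{2d}(k+1)^{2dk}\longrightarrow0.
\end{equation}
If this holds only along a sequence of radii, the conclusions below hold along
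that sequence. The first condition ensures that $B_R$ usually meets at most
$\Pi_k^d$ grains. The second says that the sample is too small to find their
Bragg peaks.

Write $\|Y\|_{(m)}:=(\E\min\{|Y|^2,m\})^{1/2}$. This functional is subadditive,
and
\begin{equation}\label{eq:norm}
    \|tY\|_{(m)}\leq\max\{1,|t|\}\|Y\|_{(m)},\qquad
    \|Y\|_{(m)}^2\leq\min\{\E|Y|^2,\sqrt m\,\E|Y|\}.
\end{equation}
Constants may now depend on $h$.

\begin{lemma}[Sums over grains]\label{lem:core}
Let $(u'_w)_{w\in\cW}$ be a family of identically distributed random vectors in
$\bR^d$, independent of the checkerboards and the fields $\theta^w$. For
$g\in L^2(\bG)$ with mean zero, put
\[
    T_R(g,\xi):=R^{-d/2}\sum_{w\in\cW}\sum_{n\in\bZ^d}
       (h_R\chi_\xi\ind_{G_w})(u'_w+n)\,g(\theta_n^w).
\]
Then $\E|T_R(g,\xi)|^2\leq C\|g\|_2^2$. Under \eqref{eq:criterion},
$\sup_{\xi\in\bR^d}\|T_R(g,\xi)\|_{(m)}\to0$.
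\end{lemma}

\begin{proof}
The variables $g(\theta_n^w)$ are orthogonal. So, for functions $f_w$ determined
by the checkerboards,
\begin{equation}\label{eq:orth}
    \E\Bigl|\sum_{w,n}f_w(u'_w+n)g(\theta_n^w)\Bigr|^2
    =\|g\|_2^2\,\E\sum_n\sum_w|f_w(u'_0+n)|^2.
\end{equation}
This gives the first bound. By that bound, \eqref{eq:norm} and the density of
trigonometric polynomials, it suffices to prove the limit when $g$ is a nontrivial
character.

\emph{Smoothing the grains.} Put $\delta:=(k+1)^{-2}$. Let $\phi$ be the $d$-fold
tensor power of the trapezoid $\delta^{-1}\ind_{[0,1-\delta]}*\ind_{[0,\delta]}$.
For a checkerboard $\Gamma$ of level $j$ with parameters $(o,v)$, and a color $z$,
set
\[
    \phi_{\Gamma,z}(x):=\sum_{l\in\bZ^d,\ l\equiv z\bmod N_j}\phi(o+vx/\ell_j-l).
\]
Then $0\leq\phi_{\Gamma,z}\leq\ind\{\Gamma=z\}$. The upper bound is attained at
$x$ unless some coordinate of $o+vx/\ell_j$ is within $\delta$ of an integer. For
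fixed $x$, this exception has probability at most $2d\delta$.

On $\bR/N_j\bZ$, Cauchy--Schwarz and Parseval bound the sum of the moduli of the
Fourier coefficients of the periodized trapezoid by
\[
    \delta^{-1}\|\ind_{[0,1-\delta]}\|_2\|\ind_{[0,\delta]}\|_2\leq k+1.
\]
Thus $\phi_{\Gamma,z}$ is a sum of characters of $\bR^d$ whose coefficients have
$\ell^1$ norm at most $(k+1)^d$, whatever the values of $N_j$ and $\ell_j$. Define
\[
    \phi_w:=\prod_{j\leq k}\phi_{\Gamma_{j,w_{>j}},w_j}\quad(w\in\cW_k),
    \qquad \phi_w:=0\quad(w\notin\cW_k).
\]
Let $\widetilde T$ be $T_R(g,\xi)$ with $\ind_{G_w}$ replaced by $\phi_w$.

For $x\in B_R$, the sum $\sum_w|\ind_{G_w}(x)-\phi_w(x)|^2$ is at most two. It
vanishes unless $w(x)\notin\cW_k$, or $x$ is exceptional for one of the
checkerboards $\Gamma_{j,w_{>j}(x)}$ with $j\leq k$. Each of these checkerboards
is selected using only higher levels, so its offset is still uniform. By
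Lemma~\ref{lem:grains}(1), the sum is nonzero with probability at most
$8dR/\ell_{k+1}+2dk\delta$. Now \eqref{eq:orth} gives
\begin{equation}\label{eq:smooth}
    \E|T_R(g,\xi)-\widetilde T|^2\leq C(R/\ell_{k+1}+1/k).
\end{equation}

\emph{A first-moment bound.} Since $\bG$ is connected, $g$ maps it onto the unit
circle. Hence $g(\theta_n^w)=g(\theta_0^w)\chi_{-y}(n)$ with $y$ uniform on
$\bT^d$. The function $F:=h_R\chi_\xi\phi_w$ is continuous and compactly
supported, and $\|\hat F\|_1\leq\|\hat h\|_1(k+1)^{dk}$. Poisson summation gives,
for every $u$ and almost every $y$,
\[
    \sum_nF(u+n)\chi_{-y}(n)=\sum_{l\in\bZ^d}\hat F(y+l)\chi_{y+l}(u).
\]
The mean modulus of this sum over $y$ is at most $\|\hat F\|_1$. Summing over
$w\in\cW_k$, we obtain
\[
    \sqrt m\,\E|\widetilde T|\leq\|\hat h\|_1\sqrt m\,R^{-d/2}\Pi_k^d(k+1)^{dk}.
\]
This bound and \eqref{eq:smooth} are independent of $\xi$ and tend to zero by
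\eqref{eq:criterion}. We conclude with \eqref{eq:norm}.
\end{proof}

\begin{proposition}[Invisible polycrystals]\label{prop:invisible}
Under \eqref{eq:criterion}, the polycrystal is invisible at rate $m$.
\end{proposition}

\begin{proof}
Put $F:=h_R\chi_\xi$, $f_w:=F\ind_{G_w}$ and $M_w:=\zeta^w-\lambda_d$, so that
$Z_R(\xi)=R^{-d/2}\sum_wM_w(f_w)$. Fix an integer $q\geq1$. For
$z\in u_w+q^{-1}\bZ^d$, let $f_w^q$ take the constant value $f_w(z)$ on
$z+q^{-1}Q$. Set $Z_R^q(\xi):=R^{-d/2}\sum_wM_w(f_w^q)$.

This is a sum of $q^d$ terms of the kind treated in Lemma~\ref{lem:core}. They are
indexed by $t\in Q\cap q^{-1}\bZ^d$, with $u'_w=u_w+t$ and
\[
    g(\theta)=\#\bigl(\Phi(\mathsf b(\theta))\cap(t+q^{-1}Q)\bigr)-q^{-d}.
\]
Thus $\sup_\xi\|Z_R^q(\xi)\|_{(m)}\to0$ for each $q$.

Given the checkerboards and shifts, the $M_w$ are independent and centered, with
Poisson covariance. Averaging over the uniform shifts gives
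\[
    \E|Z_R(\xi)-Z_R^q(\xi)|^2=R^{-d}\,\E\sum_w\|f_w-f_w^q\|_2^2
    \leq\sup_{t\in q^{-1}Q}R^{-d}\,\E\sum_w\|f_w(\cdot+t)-f_w\|_2^2.
\]
If $x$ and $x+t$ lie in the same grain, then
$\sum_w|f_w(x+t)-f_w(x)|^2=|F(x+t)-F(x)|^2$. Otherwise this sum is
$|F(x+t)|^2+|F(x)|^2$, and by Lemma~\ref{lem:grains}(1) that case has probability
at most $4d/q$. The last display is therefore at most
$C(1+|\xi|)^2q^{-2}+Cq^{-1}$, uniformly in $R$. Let $R\to\infty$ and then
$q\to\infty$.
\end{proof}

\subsection{Choosing the scales}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $N_k=2$. Choose $\ell_k$ satisfying \eqref{eq:scales} such that $\ell_k/k$
increases to infinity and
\[
    m(R)R^{-d}(2k+2)^{2dk}\leq1/k\qquad\text{whenever }R\geq\ell_k/k.
\]
Define $k(R)$ by $\ell_k/k\leq R<\ell_{k+1}/(k+1)$. Then \eqref{eq:criterion}
holds. Propositions~\ref{prop:poly} and~\ref{prop:invisible} give the process, and
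Lemma~\ref{lem:energy} gives the claim about the test.

For the scattering intensity, note that
$R^{-d}\E|M(f(\cdot/R)\chi_\xi)|^2=\|f\|_2^2$ for bounded compactly supported $f$.
Approximating $\ind_{B_1}$ in $L^2$ by multiples of smooth windows shows that
$R^{-d/2}M(\ind_{B_R}\chi_\xi)\to0$ in probability. For $\xi\neq0$, the standard
decay of $\widehat{\ind_{B_1}}$ gives
$R^{-d/2}\int_{B_R}\chi_\xi\,d\lambda_d=O(R^{-1/2})$. Finally,
$\widehat\rho_R\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Part (1) is Proposition~\ref{prop:upper}(4).

For (2), note that $1\leq\psi(R)\leq R^d$. Start with $\ell_1=1$. Given $\ell_k$
and $\Pi_{k-1}$, we choose $R_k\geq k$ and put
\[
    N_k:=\bigl\lceil4^k\sqrt{kR_k}\,\psi(R_k)^{-1/(2d)}\bigr\rceil,\qquad
    \ell_{k+1}:=kR_k.
\]
The number being rounded is at least four, so rounding at most doubles it. In
particular $N_k\leq2\cdot4^k\sqrt{kR_k}$, and \eqref{eq:scales} holds once $R_k$
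is large. Moreover,
\[
    \frac{m(R_k)}{R_k^d}\Pi_k^{2d}(k+1)^{2dk}
    \leq\frac{m(R_k)}{\psi(R_k)}\bigl(2\cdot4^k\sqrt k\,\Pi_{k-1}(k+1)^k\bigr)^{2d}.
\]
By hypothesis, there are arbitrarily large $R_k$ for which the right side is at
most $1/k$. With such a choice, \eqref{eq:criterion} holds along $(R_k)$. For
$k\geq1$ we also have $\Pi_k^{2d}\geq16^{kd}\ell_{k+1}^d/\psi(\ell_{k+1})$. The
two monotonicity assumptions then give
\[
    \Bigl(\frac{16^k\min\{R,\ell_{k+1}\}}{\Pi_k^2}\Bigr)^d
    \leq\psi(\ell_{k+1})\min\{R/\ell_{k+1},1\}^d\leq\psi(R).
\]
Hence $\Lambda_\eta=O(\psi)$ by \eqref{eq:Lambda}.

For (3), take $\ell_k:=2^{k^2}$ and $N_k:=\lceil2^{(1-\tau/d)k}\rceil$. Then
$2\leq N_k\leq2^k$, so \eqref{eq:scales} holds. Whenever $\log_2R=k^2+O(k)$, we
have
\[
    \Pi_k^{2d}=R^{d-\tau+o(1)},\qquad 16^{dk}(k+1)^{2dk}=R^{o(1)}.
\]
This covers the range in \eqref{eq:Lambda}, so
$\Lambda_\eta(R)\leq R^{\tau+o(1)}$. It also covers the choice of $k(R)$ with
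$\ell_{k-1}<R\leq\ell_k$. For that choice \eqref{eq:criterion} holds whenever
$m=O(R^{\tau'})$ and $\tau'<\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Proposition~\ref{prop:upper} gives $(3)\Rightarrow(1)$ and the assertion about
(F). The implication $(1)\Rightarrow(2)$ is immediate. If (3) fails, apply
Theorem~\ref{thm:C}(2) with $\psi(R)=R^d$. For the resulting $\eta\in\cE_3$, we
have $\bar y_a\to0$ in probability along $(R_k)$, while $A_a=1$.
\end{proof}

\section{Hyperuniform variants}\label{sec:variants}

Cutting cells along grain boundaries creates number fluctuations. To obtain
hyperuniform examples, we use a common grid and assign whole cells to grains. Take
the scales from the proof of Theorem~\ref{thm:A} and one independent uniform shift
$u\in Q$. Let $\Psi$ be a Borel map from sign sequences to subsets of $Q$ of
bounded size, such that $\Psi(X_0)$ has mean measure $\rho\lambda_d|_Q$ with
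$\rho>0$. Define
\[
    X_n^*:=\mathsf b\bigl(\theta_n^{w(u+n)}\bigr),\qquad
    \eta_\Psi:=\bigcup_{n\in\bZ^d}\bigl(u+n+\Psi(X_n^*)\bigr).
\]

\begin{lemma}[Aligned polycrystals]\label{lem:aligned}
The field $X^*$ is stationary, mixing and independent of $u$. The process
$\eta_\Psi$ belongs to $\cE$, is invisible at rate $m$, and satisfies
\[
    \rho S(\xi)=\Var\Bigl(\sum_{x\in\Psi(X_0)}\chi_\xi(x)\Bigr).
\]
\end{lemma}

\begin{proof}
By translation invariance of $\cP_0$, the conditional law of $X^*$ given $u$ is
stationary and does not depend on $u$. The mixing argument of
Proposition~\ref{prop:poly} applies with translations in $\bZ^d$. So $\eta_\Psi$
is a factor of the suspension of an ergodic $\bZ^d$-action, and is stationary and
ergodic.

The $X_n^*$ are pairwise independent, each with the law of $X_0$. With
$M_n:=\Psi(X_n^*)-\rho\lambda_d|_Q$, orthogonality and Plancherel's theorem give
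\[
    \E|M(f)|^2=\int\E|M_0(f(t+\cdot))|^2\,dt
    =\int|\hat f(\xi)|^2\,\E|M_0(\chi_\xi)|^2\,d\xi.
\]
This identifies $S$.

In $Z_R(\xi)$, replace $h_R$ on the cell $u+n+Q$ by $h_R(u+n)$. By orthogonality,
the error is $O(R^{-1})$ in $L^2$, uniformly in $\xi$. The result is
$T_R(g_\xi,\xi)$, with $u'_w=u$ and
\[
    g_\xi(\theta):=\sum_{x\in\Psi(\mathsf b(\theta))}\chi_\xi(x)
       -\rho\int_Q\chi_\xi\,d\lambda_d.
\]
For compact $K$, the set $\{g_\xi:\xi\in K\}$ is compact in $L^2(\bG)$.
Approximate it by finite sets and apply both assertions of Lemma~\ref{lem:core} to
obtain \eqref{eq:invisible}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
(1) We arrange that an invisible component cancels the $r^4$ term of a visible
one. Let $V$ be uniform on $(0,1)^d$, let $\mathbf e:=(1,\ldots,1)$, and put
$\Theta:=2\pi\langle\xi,V-\mathbf e/2\rangle$. Taylor expansion gives
\begin{align*}
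    \Var(\chi_\xi(V))&=1-(\E\cos\Theta)^2
      =\E\Theta^2-\tfrac14(\E\Theta^2)^2-\tfrac1{12}\E\Theta^4+O(|\xi|^6),\\
    \Var(\chi_\xi(V)+\chi_\xi(\mathbf e-V))&=4\Var(\cos\Theta)
      =\Var(\Theta^2)+O(|\xi|^6).
\end{align*}
The averages of these two functions over $B_r$ are
\[
    p_2r^2-p_4r^4+O(r^6)\qquad\text{and}\qquad q_4r^4+O(r^6),
\]
with $p_2,p_4,q_4>0$. The uniform laws on the unit cube and the unit ball have
rational moments, so $p_4/q_4$ is rational. Choose positive integers $J,J'$ with
$Jp_4=J'q_4$.

Choose $\Psi$ so that $\Psi(X_0)$ consists of $J'$ independent pairs
$\{V,\mathbf e-V\}$. Let $\eta'$ have $J$ uniform points in each cell $u+n+Q$,
with relative positions independent of one another and of all previous variables.
Put $\eta:=\eta'\cup\eta_\Psi$, which has intensity $\rho=J+2J'$. Its field of
cell contents is mixing, so $\eta$ is ergodic. Given $u$, the two components are
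independent and have constant intensities. Their Bartlett densities therefore add,
and that of $\eta'$ is computed as in Lemma~\ref{lem:aligned}. Thus $\eta\in\cE$,
$S$ is bounded, and
\[
    A_r=(J/\rho)p_2r^2+O(r^6).
\]
This is the asserted model.

Given $u$, a Fourier coefficient of $\eta'$ is $R^{-d/2}$ times a sum of $O(R^d)$
independent, centered, uniformly bounded variables. Its fourth moment is bounded,
so Proposition~\ref{prop:upper}(3) applies to $\eta'$. The sampled coefficients of
$\eta_\Psi$ have energy zero. For any sample size $m'(R)\leq m(R)$ tending to
infinity, Lemma~\ref{lem:energy} now gives, in probability,
\[
    \bar y_a\to\frac J\rho\bigl(p_2a^2-p_4a^4+O(a^6)\bigr),\qquad
    \widehat s_r\to\frac J\rho p_4\kappa^2r^4+O(r^6),\qquad \se_r\to0.
\]
Since $b_r=O(r^6)$, we have $\pi_{R,m'(R)}(r)\to1$ for all small $r$.

Suppose that the iterated limit failed for such an $r$. Then there would be
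$m_j\to\infty$ and $R_j\uparrow\infty$ with $\sup_j\pi_{R_j,m_j}(r)<1$ and
$m(R)\geq m_j$ for $R\geq R_j$. Taking $m'=m_j$ on $[R_j,R_{j+1})$ gives a
contradiction.

(2) Let $\eta_0:=\eta_\Psi$, where $\Psi(X_0)$ is a single uniform point. Let
$\eta_1$ be the process of Theorem~\ref{thm:A}. They have the stated structure
factors, and both are invisible at rate $m$.

Run the procedure with every answer equal to zero. The frequencies and the decision
in this run depend only on $R$ and the seed. By \eqref{eq:invisible} and
\eqref{eq:min}, the zero answers satisfy \eqref{eq:answers} with probability
tending to one, under either process. Let $p_R$ be the probability that this run
declares hyperuniformity. The two probabilities of being $\delta$-correct are at
most $p_R+o(1)$ and $1-p_R+o(1)$.
\end{proof}

\section{Conclusion}

For a process in $\cE$, the integral of $|Z_R|^2$ over a ball always converges to
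the Bartlett mass of that ball. A random sample finds this mass provided that it
is not carried by peaks of height comparable to, or above, the sample size.
Condition (F) rules out such peaks, and so does a bound on the fourth cumulant.
Mixing of all orders does not, even together with Poisson correlations up to order
three. In that class the randomized estimator needs on the order of $R^d$
frequencies, which is the size of a full grid of mesh $1/R$.

\end{document}
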